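\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\hbar}{\overline{h}}
\newcommand{\gbar}{\overline{g}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

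\title{Learnability of label shift and factorizable joint shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Assumptions such as label shift and factorizable joint shift (FJS) are usually justified by
showing that they identify the target distribution. We show that for general label spaces
identification does not imply that the target can be learnt from samples, and we determine
what is needed in addition. For label shift, we give necessary and sufficient conditions for
consistent estimation under arbitrary convex prior knowledge of the target label density. Weak
compactness decides if the source distribution is known, and norm compactness decides whether
the density can be learnt if the source is sampled. In particular, no regression rule is
consistent for all identified label shifts with bounded importance weights. For FJS with
samples from both target marginals, one explicit rule is consistent whenever the
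Kullback-Leibler divergence of target and source is finite, and under no weaker divergence
condition does any consistent rule exist. Finally, given a bound on the divergence of the label
distributions, generalized label shift can be learnt without finding a representation.
\end{abstract}

\maketitle

\section{Introduction}

Consistency in supervised learning requires no assumptions on the distribution of the data. By
Stone's theorem~\cite{Stone}, a single rule approaches the Bayes risk under every distribution.
Domain adaptation does require an assumption, because the labelled data come from a source
distribution $P$ while the predictions are judged under a different target distribution $Q$. Such
an assumption is usually justified by showing that it \emph{identifies} $Q$, i.e.\ that $Q$ is
determined by the distributions which can be sampled. This paper asks whether identification is
enough for learning $Q$ from samples and, where it is not, what exactly has to be added.

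We work in the framework for general label spaces of Tasche~\cite{Tasche2026}. Factorizable joint
shift (FJS), introduced by He et al.~\cite{He}, means that $dQ/dP$ is the product of a function of
the features and a function of the label. Label shift is the case where the first factor is
constant. Tasche considers two problems: recovering $Q$ from its feature marginal, under label
shift or a constrained form of FJS, and recovering $Q$ from both of its marginals under FJS. For each
problem he proposes an iteration in terms of known distributions. He leaves the convergence
properties of these approaches to future research.

For label shift with finitely many labels, identification and consistent estimation rest on
essentially the same linear independence condition (Lipton et al.~\cite{Lipton}, Garg et
al.~\cite{Garg}). The estimators for general label spaces by Zhang et al.~\cite{Zhang},
Azizzadenesheli~\cite{Aziz} and Lee et al.~\cite{Lee} rely on additional smoothness or kernel space
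assumptions. Fitting FJS to two marginals amounts to solving a Schr\"odinger system (cf.\
Csisz\'ar~\cite{Csiszar}). Stability and iterative solution of this system have been studied for
given reference kernels (Ghosal et al.~\cite{GNB}, Nutz and Wiesel~\cite{NW}, and
recently~\cite{IntCost}). Bickel et al.~\cite{BRW} treat a sampled source in the case $Q=P$, and
Hirano et al.~\cite{Hirano} prove identification in a related model of panel attrition. The
impossibility theorems of Ben-David et al.~\cite{BLLP} and Ben-David and Urner~\cite{BU} concern
targets that are not identified or guarantees that are uniform over distributions. We know of no
earlier conditions that are both necessary and sufficient for consistency in either problem.

The contributions of this paper are the following:
\begin{itemize}
\item A complete classification of the convex assumptions on the target label density under which
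identified label shift can be learnt, for known and for sampled sources
(Theorem~\ref{th:label} below).
\item As a consequence, the failure of Stone's theorem under label shift: no rule is consistent for
the target regression function, or even for the target label mean, although the target is identified
and the importance weights are bounded (Corollary~\ref{co:stone}). Neither a rate nor uniformity is
asked of the rule.
\item A rule which learns FJS from samples of the source and of the two target marginals whenever
$\KL(Q\,\|\,P)<\infty$, and with no integrability condition at all if the source has a density with
respect to the product of its marginals (Theorem~\ref{th:FJSpos}).
\item The exact threshold for general sources: FJS can be learnt under the assumption
$E_P[\Phi(dQ/dP)]<\infty$ if and only if $\Phi(t)$ grows at least like $t\log t$
(Theorem~\ref{th:threshold}).
\item A rule for generalized label shift (GLS) which needs no representation of the features, only a
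bound on $\KL(Q_Y\,\|\,P_Y)$ (Theorem~\ref{th:GLS}).
\end{itemize}

Several of our tools are classical. Topological criteria for the existence of consistent procedures go
back to Le~Cam and Schwartz~\cite{LS}; see also Dembo and Peres~\cite{DP}. In deterministic inverse
problems, it is known that the inverse of an injective operator may not be regularisable (Vinokurov
et al.~\cite{VPP}) and that regularisation requires knowledge of the noise level
(Bakushinskii~\cite{Bak}). Our negative results for label shift are statistical relatives of these
facts. Compactness is a standard sufficient condition in ill-posed estimation problems (e.g.\ Newey
and Powell~\cite{NP}). The main novelty lies in the matching necessity statements and in the part of
Theorem~\ref{th:FJSpos} that is free of integrability conditions.

Section~\ref{se:learning} describes the setting and a necessary condition for consistency.
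Section~\ref{se:main} presents the results on label shift and FJS, and Section~\ref{se:GLS} deals with
GLS. Section~\ref{se:conclusions} lists limitations and open questions. Appendix~\ref{se:tools}
collects the standard facts we use, and Appendix~\ref{se:proofs} contains the longer proofs.

\section{Learning distribution shift from samples}
\label{se:learning}

We study the sample versions of the two problems of Tasche~\cite{Tasche2026}. All samples are
i.i.d., have size $n$ and are independent of each other.

\begin{problem}\label{pr1}
Learn $Q$ from a sample of feature-label pairs from $P$ and a sample of features from $Q$.
\end{problem}

\begin{problem}\label{pr2}
Learn $Q$ from the same two samples and a separate sample of labels from $Q$.
\end{problem}

\subsection{Setting}
\label{se:setting}

\begin{itemize}
\item The feature space $(\Omega_X,\mathcal H)$ and the label space $(\Omega_Y,\mathcal G)$ are
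measurable spaces with countably generated $\sigma$-algebras. $X$ and $Y$ are the coordinate
projections on their product. $P$ and $Q$ are probability measures on the product, with marginals
$P_X,P_Y$ and $Q_X,Q_Y$.
\item We always assume $Q\ll P$ and write $f=dQ/dP$ for the \emph{importance weights},
$h=dQ_X/dP_X$ for the feature density and $g=dQ_Y/dP_Y$ for the \emph{label density}. The
Kullback-Leibler divergence is $\KL(Q\,\|\,P)=E_P[f\log f]$.
\item $P$ and $Q$ are related through \emph{FJS} if $f=\hbar(X)\,\gbar(Y)$ for measurable functions
$\hbar,\gbar$ with values in $[0,\infty)$. They are related through \emph{label shift} if $f=g(Y)$.
\item We write $\nu=P_Y$, $\ip{\psi}{a}=\int\psi\,a\,d\nu$ and $Ka=E_P[a(Y)\,|\,X=\cdot\,]$ for
$a\in L^1(\nu)$. Under label shift, $h=Kg$. The source $P$ is \emph{identifying} if $K$ is injective on
$L^1(\nu)$. This holds if and only if different label shifts of $P$ have different feature
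distributions.
\item $\Ph$, $\Qh_X$ and $\Qh_Y$ are the empirical distributions of the samples. For $A\in\mathcal H$
we put $P^a[A]=E_P[a(Y)\one_A(X)]$ and $\Ph^a[A]=E_{\Ph}[a(Y)\one_A(X)]$.
\item We fix refining sequences of finite measurable partitions $\cA_n$ of $\Omega_X$ and $\cB_n$ of
$\Omega_Y$ which generate $\mathcal H$ and $\mathcal G$ and satisfy $|\cA_n|\,|\cB_n|\le\sqrt n$. For a
signed measure $\mu$ and a partition $\cA$, let $\|\mu\|_{\cA}=\sum_{A\in\cA}|\mu[A]|$.
\end{itemize}

\subsection{Rules and consistency}
\label{se:rules}

\begin{definition}
A \emph{rule} is a sequence of measurable estimators, one for each sample size. Let $\mathcal P$ be a
class of pairs $(P,Q)$. A rule is \emph{consistent} on $\mathcal P$ for a quantity determined by
$(P,Q)$ if its error tends to $0$ in probability for every pair in $\mathcal P$. It is \emph{strongly
consistent} if the convergence is almost sure. The quantity is \emph{learnable} on $\mathcal P$ if a
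consistent rule exists.
\end{definition}

The error is measured in $L^1(P)$ for $f$, in $L^1(\nu)$ for $g$, and in $L^1(Q_X)$ for a target
regression function $E_Q[T(Y)\,|\,X=\cdot\,]$. The next proposition shows that prediction is no harder
than learning the weights and no easier than learning target probabilities.

\begin{proposition}\label{pr:tasks}
Let $T:\Omega_Y\to[0,1]$ be measurable and $A\in\mathcal H$. In both problems, the following
statements hold for every class $\mathcal P$:
\begin{itemize}
\item[(i)] If $f$ is learnable, then so is $E_Q[T(Y)\,|\,X=\cdot\,]$.
\item[(ii)] If $E_Q[T(Y)\,|\,X=\cdot\,]$ is learnable, then so is $E_Q[\one_A(X)\,T(Y)]$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{se:proofs}. All our negative results use the following version of the
category argument in the tradition of Le~Cam and Schwartz~\cite{LS}. Recall that $M_k\to M$
\emph{setwise} if $M_k[F]\to M[F]$ for every measurable $F$, and that a set is \emph{residual} if it
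contains a countable intersection of dense open sets.

\begin{lemma}\label{le:baire}
Let $\Theta$ be a non-empty complete metric space, $(Z,d)$ a separable metric space and
$\tau:\Theta\to Z$ continuous. Let $M_\theta$, $\theta\in\Theta$, be probability measures which depend
continuously on $\theta$ in total variation. Suppose that estimators $\tau_n$, based on $n$ i.i.d.\
observations, converge in probability to $\tau(\theta)$ under $M_\theta$ for all $\theta$ in a residual
set.

Then for every $\varepsilon>0$ there is an open ball $U\subset\Theta$, with centre $\theta_0$, that has the
following property. If $\theta_k\in U$, $M_{\theta_k}\to M$ setwise, and $\tau_n\to z$ in probability under
$M$, then $d(z,\tau(\theta_0))\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $(z_i)$ be dense in $Z$. The sets
\[
F_{i,N}=\bigl\{\theta:\ d(\tau(\theta),z_i)\le\tfrac\varepsilon2\ \text{ and }\
M_\theta^{\otimes n}[d(\tau_n,z_i)>\tfrac\varepsilon2]\le\tfrac12\text{ for all }n\ge N\bigr\}
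\]
are closed and cover a residual set. By Baire's theorem one of them contains an open ball $U$. Setwise
convergence is preserved by finite products (Appendix~\ref{se:tools}). Hence
$M^{\otimes n}[d(\tau_n,z_i)>\varepsilon/2]\le1/2$ for all $n\ge N$. This implies
$d(z,z_i)\le\varepsilon/2$.
\end{proof}

We apply the lemma with $M_\theta=P\otimes Q_X$ in Problem~\ref{pr1} and with
$M_\theta=P\otimes Q_X\otimes Q_Y$ in Problem~\ref{pr2}.

\section{Learnability for general label spaces}
\label{se:main}

\subsection{Problem~\ref{pr1} under label shift}
\label{se:label}

Unconstrained FJS does not identify the target in Problem~\ref{pr1} (Tasche~\cite{Tasche2022}), so we
assume label shift. In this subsection the source label distribution $\nu$ is fixed and known. Prior
knowledge of the label density is described as follows.

\begin{definition}\label{de:model}
A \emph{label model} is a set $C=\bigcup_m C_m$ of probability densities with respect to $\nu$, where
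$C_1\subset C_2\subset\dots$ are non-empty, convex and closed in $L^1(\nu)$. By $\mathcal L(C)$ we denote
the class of all pairs $(P,Q)$ related through label shift such that $P$ is identifying, $P_Y=\nu$ and
$g\in C$.
\end{definition}

Every assumption of the form `$J(g)<\infty$' with a convex, lower semicontinuous functional $J\ge0$
defines a label model by its sublevel sets. This covers finite divergences, boundedness, finite
smoothness norms and convex shape constraints, each with or without a known numerical bound.

\begin{theorem}\label{th:label}
Let $C$ be a label model, and suppose that $\mathcal H$ is infinite. Then the following statements hold
in Problem~\ref{pr1}:
\begin{itemize}
\item[(i)] \emph{(Known source.)} If every $C_m$ is uniformly integrable, then for each fixed identifying
source $P$ the density $g$ is learnable on the pairs in $\mathcal L(C)$ with source $P$. If some $C_m$ is
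not uniformly integrable, then there are an identifying source $P$ and a set $B\in\mathcal G$ such that not
even $Q[Y\in B]$ is learnable on these pairs.
\item[(ii)] \emph{(Sampled source, label density.)} $g$ is learnable on $\mathcal L(C)$ if and only if
every $C_m$ is compact in $L^1(\nu)$.
\item[(iii)] \emph{(Sampled source, label probabilities.)} $Q[Y\in B]$ is learnable on $\mathcal L(C)$
for every $B\in\mathcal G$ if and only if every $C_m$ is compact in $L^1(\nu)$ or $C$ itself is uniformly
integrable.
\end{itemize}
Wherever learnability is asserted, there is a strongly consistent rule.
\end{theorem}

The proof is in Appendix~\ref{se:proofs}. For the sets $C_m$, uniform integrability is the same as weak
compactness. Thus the price of sampling the source instead of knowing it is exactly the difference
between weak compactness and norm compactness. For countable label spaces the two notions coincide, and
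for finite label spaces both hold automatically. This explains why the issue does not arise in
classification with finitely many classes.

Table~\ref{tab:models} lists some consequences for real-valued labels. The models in the first two rows
contain the normalised indicators of all intervals and so are not uniformly integrable. In the second
and third rows, the sets $C_m$ are uniformly integrable, but they are not all compact because the
densities $1+\epsilon R_k$ have no convergent subsequence. Here $R_k$ are the Rademacher functions and
$\epsilon>0$ is small. In the last row, the sets $C_m$ are compact by Helly's selection theorem.

\begin{table}[ht]
\centering
\caption{Learnability under identified label shift, for $\nu$ uniform on $[0,1]$.}
\label{tab:models}
\begin{tabular}{|l|c|c|c|}\hline
 & Known source & \multicolumn{2}{c|}{Sampled source}\\
Assumption on $g$ & $g$ or $Q[Y\in B]$ & $Q[Y\in B]$ & $g$\\\hline\hline
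none & no & no & no\\\hline
$g$ bounded, or $\KL(Q_Y\,\|\,P_Y)<\infty$ & yes & no & no\\\hline
$g\le1+\kappa$, or $\KL(Q_Y\,\|\,P_Y)\le\kappa$, with $\kappa>0$ given & yes & yes & no\\\hline
$g$ of bounded variation & yes & yes & yes\\\hline
\end{tabular}
\end{table}

\begin{corollary}\label{co:stone}
Let $\nu$ be uniform on $\Omega_Y=[0,1]$ and let $\mathcal H$ be infinite. Consider the class of all
label shifts such that $g$ is bounded, $g\ge1/2$, and $P$ is identifying with $P_Y=\nu$ and
\[
\frac13\ \le\ \frac{dP}{d(P_X\otimes P_Y)}\ \le\ 3.
\]
In Problem~\ref{pr1}, neither $E_Q[Y]$ nor $E_Q[Y\,|\,X=\cdot\,]$ is learnable on this class. In
particular, for every regression rule there is a pair in the class for which the target mean squared
error does not converge in probability to the Bayes risk.
\end{corollary}

\begin{remark}
The reason for this failure can be described informally. A source sample cannot exclude a small, fast
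oscillation of $P[X\in A\,|\,Y=y]$ in $y$. If $g$ contains a matching oscillation, the product of the two
does not average out, and $Q_X$ moves slightly. The same slight move can be produced by a large change of
$g$, because $K$ has no continuous inverse. The size of the hidden effect tends to zero with growing
resolution, but at a rate that the data do not reveal. Compactness of the $C_m$ supplies such a rate. If
the source is known, no rate is needed.
\end{remark}

\subsection{Problem~\ref{pr2} under FJS}
\label{se:FJS}

In Problem~\ref{pr2}, FJS identifies the target for every source. This is known in substance (cf.\
Borwein and Lewis~\cite{BL}). We include the short argument.

\begin{proposition}\label{pr:unique}
If $Q$ and $Q'$ are both related to $P$ through FJS and have the same marginals, then $Q=Q'$.
\end{proposition}

\begin{proof}
Write $f=\hbar(X)\gbar(Y)$ and $f'=\hbar'(X)\gbar'(Y)$. Up to null sets, both densities vanish outside
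$\{h(X)>0,\,g(Y)>0\}$, and all four factors are positive on this event. Put $\Delta=\log(\hbar'/\hbar)$ on
$\{h>0\}$ and $\Gamma=\log(\gbar'/\gbar)$ on $\{g>0\}$, and let both be $0$ elsewhere. Equality of the
marginals gives $E_P[(f'-f)(\tanh\Delta(X)+\tanh\Gamma(Y))]=0$. The integrand is positive wherever
$f\ne f'$.
\end{proof}

Let $L_n=\frac1{10}\log n$. Among the functions $u$ on $\Omega_X$ and $v$ on $\Omega_Y$ which are constant
on the cells of $\cA_n$ and $\cB_n$ respectively and satisfy $|u|,|v|\le L_n$, choose $(u_n,v_n)$ to
maximise the concave function
\begin{equation}\label{eq:Dn}
D_n(u,v)=\int u\,d\Qh_X+\int v\,d\Qh_Y-E_{\Ph}\bigl[e^{u(X)+v(Y)}\bigr]+1.
\end{equation}
The estimate of $f$ is $f_n=e^{u_n(X)+v_n(Y)}$. The criterion \eqref{eq:Dn} is the variational criterion
for density ratios of Nguyen et al.~\cite{NWJ}. Under FJS it can be evaluated without paired target
observations. Maximising it in $u$ and $v$ in turn gives the iteration of
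Tasche~\cite[Section~3.4]{Tasche2026}, run on cell frequencies and with the factors truncated to
$[n^{-1/10},n^{1/10}]$.

\begin{theorem}\label{th:FJSpos}
Let $P$ and $Q$ be related through FJS. Then $E_P[|f_n-f|]\to0$ almost surely if at least one of the
following conditions holds:
\begin{itemize}
\item[(a)] $\KL(Q\,\|\,P)<\infty$;
\item[(b)] $P\ll P_X\otimes P_Y$.
\end{itemize}
\end{theorem}

The rule uses no information about $P$ or $Q$ other than the samples. Condition (b) holds whenever the
labels or the features are discrete, and whenever $P$ has a joint Lebesgue density. In these cases
Theorem~\ref{th:FJSpos} and Proposition~\ref{pr:tasks} give a full analogue of Stone's theorem. For general
sources, condition (a) might look like a by-product of the criterion \eqref{eq:Dn}. The next theorem
shows that no other rule can do better.

\begin{theorem}\label{th:threshold}
Let $\Omega_X$ and $\Omega_Y$ be uncountable standard Borel spaces and let
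$\Phi:[0,\infty)\to[0,\infty)$ be convex. Let $\mathcal P_\Phi$ be the class of all pairs related through
FJS with $E_P[\Phi(f)]<\infty$. In Problem~\ref{pr2}, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\displaystyle\liminf_{t\to\infty}\frac{\Phi(t)}{t\log t}>0$.
\item[(ii)] $f$ is learnable on $\mathcal P_\Phi$.
\item[(iii)] $Q[Y\in B\,|\,X=\cdot\,]$ is learnable on $\mathcal P_\Phi$ for every $B\in\mathcal G$.
\item[(iv)] $Q[X\in A,\,Y\in B]$ is learnable on $\mathcal P_\Phi$ for all $A\in\mathcal H$ and
$B\in\mathcal G$.
\end{itemize}
If (i) fails, then (iv) fails even for rules which are given $Q_X$ and $Q_Y$ exactly.
\end{theorem}

Both theorems are proved in Appendix~\ref{se:proofs}.

\begin{remark}
The growth $t\log t$ arises as follows. In the proof, features and labels are linked in a chain, and the
target is determined by an average of source log-odds along the chain. Log-odds of size $N$ on a set of
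probability $1/N$ move this average by a constant, and they can be hidden from any sample of given size.
They create weights of order $t=e^N$ and so cost about $\Phi(t)/(t\log t)$. Hence infinitely many such
sets fit into one pair in $\mathcal P_\Phi$ precisely when (i) fails.
\end{remark}

\section{Generalized label shift (GLS)}
\label{se:GLS}

GLS (Tachet des Combes et al.~\cite{Tachet}) means that label shift holds after the features have been
mapped to some representation. Tasche~\cite[Corollary~4.2]{Tasche2026} shows that if the representation is
sufficient under both $P$ and $Q$, and the label has a regular conditional distribution given the
representation, then $f=\hbar(X)\,g(Y)$ with the label density $g$ as second factor. For $g>0$ this gives
$E_P[\hbar(X)\,|\,Y]=1$. He suggests that the search for a representation might therefore be dispensed
with. We show that this is possible in Problem~\ref{pr1}, with no knowledge of the source, under the
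following assumption.

\begin{assumption}\label{as:GLS}
The source $P$ is identifying and satisfies $P\ll P_X\otimes P_Y$. The target satisfies $h>0$ and
$f=\hbar(X)\,g(Y)$ with $E_P[\hbar(X)\,|\,Y]\le1$. Moreover, $\KL(Q_Y\,\|\,P_Y)\le\kappa$ for a given number
$\kappa$.
\end{assumption}

Put $\Lambda(t)=t\log t-t+1$. Let $\Ch_n$ be the set of functions $a$ which are constant on the cells of
$\cB_n$ and satisfy
\[
0\le a\le n^{1/8},\qquad E_{\Ph}[a(Y)]\le1+2n^{-1/8},\qquad E_{\Ph}[\Lambda(a(Y))]\le\kappa+1.
\]
With the convention $0/0=0$, define
\begin{equation}\label{eq:Xi}
\Xi_n(a,a')=\sum_{A\in\cA_n}\Qh_X[A]\;\frac{\Ph^{a'}[A]-\Ph^{a}[A]}{\Ph^{a'}[A]+\Ph^{a}[A]}.
\end{equation}
Let $\gh_n\in\Ch_n$ minimise $a\mapsto\sup_{a'\in\Ch_n}\Xi_n(a,a')$ up to an error of $1/n$. The criterion
\eqref{eq:Xi} is a bounded substitute for the log-likelihood ratio behind the EM algorithm. This device is
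borrowed from the $\rho$-estimators of Baraud et al.~\cite{BBS}.

\begin{theorem}\label{th:GLS}
Under Assumption~\ref{as:GLS}, $\gh_n\to g$ weakly in $L^1(\nu)$ almost surely. For every measurable
$T:\Omega_Y\to[0,1]$, the rule
\[
m_n(x)=\Ph^{T\gh_n}[A]\,\big/\,\Ph^{\gh_n}[A],\qquad x\in A\in\cA_n,
\]
is strongly consistent for $E_Q[T(Y)\,|\,X=\cdot\,]$.
\end{theorem}

The proof is in Appendix~\ref{se:proofs}. The bound $\kappa$ may be arbitrarily crude, but it must be
known. Indeed, every pair in Corollary~\ref{co:stone} satisfies Assumption~\ref{as:GLS} with $\hbar=1$ and
some finite $\kappa$.

\section{Concluding remarks}
\label{se:conclusions}

For general label spaces, a shift assumption that identifies the target need not make it learnable. Under
label shift, the missing ingredient is compactness, in a form that depends on whether the source is known
or sampled. Results derived for a known source therefore do not carry over to a sampled source without
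further assumptions. Under FJS with both target marginals observed, no compactness is needed. Finite
Kullback-Leibler divergence suffices, and it is the weakest divergence condition that does.

Our results concern the existence of consistent rules. They give no rates, and the histogram rules were
chosen for ease of proof. The negative results do not exclude consistency on smaller classes of sources,
for instance smooth ones. It would be interesting to extend Theorem~\ref{th:label} to joint assumptions on
the source and the label density, with unknown $P_Y$, and to sparse joint shift (Chen et al.~\cite{Chen}).
Another open question is which sources beyond those in Theorem~\ref{th:FJSpos}(b) allow FJS to be learnt
without an integrability condition.

\appendix

\section{Notation and technical tools}
\label{se:tools}

\textbf{Compactness in $L^1$.} A set of non-negative functions is \emph{uniformly integrable} if
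$\int(a-t)^+d\nu\to0$ as $t\to\infty$, uniformly over the set. By the theorems of Dunford-Pettis and
Eberlein-\v{S}mulian, this holds if and only if every sequence in the set has a weakly convergent
subsequence. Closed convex sets are weakly closed. Since $L^1(\nu)$ is separable, the unit ball of
$L^\infty(\nu)$ is compact and metrisable in the weak$^*$ topology. A subset of $L^\infty(\nu)$ is
\emph{total} if no non-zero element of $L^1(\nu)$ is annihilated by all of its members. We fix a total
sequence $(\chi_i)$ with $|\chi_i|\le1$, namely the indicators of the cells of the $\cB_n$.

\textbf{Splitting.} The subsequence splitting lemma of Kadec and Pe{\l}czy\'nski states that every bounded
sequence in $L^1(\nu)$ has a subsequence $(r_k)$ for which there are disjoint sets $B_k$ such that the
functions $r_k\one_{B_k^c}$ are uniformly integrable (Albiac and Kalton~\cite[Section~5.2]{AK}). A set of
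densities which is not uniformly integrable contains a sequence with $\inf_k\int(r_k-k)^+d\nu>0$. Passing to
a subsequence, we obtain disjoint sets $B_k$ such that
\begin{equation}\label{eq:split}
r_k\one_{B_k^c}\to c\ \text{ weakly},\qquad \int_{B_k}r_k\,d\nu\to\beta=1-\int c\,d\nu>0.
\end{equation}

\textbf{Setwise convergence of products.} Let $M_k\to M$ and $M_k'\to M'$ setwise. For a measurable set $F$
with sections $F_s$ we have $M_k\otimes M_k'[F]=\int M_k'[F_s]\,M_k(ds)$. The integrands are bounded and
converge pointwise. By Egorov's theorem they converge uniformly outside a set of small $M$-measure, and the
$M_k$-measure of this set is eventually small as well. Hence $M_k\otimes M_k'\to M\otimes M'$ setwise.

\textbf{Sampling error.} Let $\xi_1,\xi_2,\dots$ be i.i.d., let $T$ take values in $[0,1]$, and let
$\mathcal E_n$ be a partition with at most $\sqrt n$ cells. Put
\begin{equation}\label{eq:sampling}
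e_n=\sum_{F\in\mathcal E_n}\Bigl|\frac1n\sum_{i=1}^n(T\one_F)(\xi_i)-E[(T\one_F)(\xi_1)]\Bigr|.
\end{equation}
By the Cauchy-Schwarz inequality, $E[e_n]\le n^{-1/4}$. Changing one observation changes $e_n$ by at most
$2/n$. By McDiarmid's inequality~\cite{McD}, $e_n$ therefore exceeds $\delta_n=2n^{-1/4}$ with probability at
most $e^{-\sqrt n/2}$. So almost surely $e_n\le\delta_n$ for all large $n$. In particular, almost surely for
all large $n$,
\begin{equation}\label{eq:delta}
\|\Ph-P\|_{\cA_n\times\cB_n}\le\delta_n,\qquad\|\Qh_X-Q_X\|_{\cA_n}\le\delta_n,\qquad
\|\Qh_Y-Q_Y\|_{\cB_n}\le\delta_n.
\end{equation}
Our proofs of strong consistency are deterministic arguments on this event. The estimators of $f$ and $g$
depend only on the cell counts, which take finitely many values, so they are measurable.

\section{Proofs}
\label{se:proofs}

\subsection{Proof of Proposition~\ref{pr:tasks}}
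We use $2n$ observations and apply the given rule to the first $n$ of them.

(i) Let $\tilde f_n$ be the estimate of $f$, truncated to $[0,n^{1/8}]$. It is still consistent. For
$A\in\cA_n$, let $N_T(A)$ be the mean of $\one_A(X)T(Y)\tilde f_n(X,Y)$ over the other $n$ source
observations. By the bound on the expected value of \eqref{eq:sampling}, applied conditionally,
\[
\sum_{A\in\cA_n}\bigl|N_T(A)-E_Q[\one_A(X)T(Y)]\bigr|\to0
\]
in probability, and likewise with $1$ in place of $T$. Put $m_n=N_T(A)/N_1(A)\in[0,1]$ on $A$. Then
\[
Q_X[A]\,\bigl|m_n-E_Q[T(Y)\,|\,X\in A]\bigr|\le\bigl|N_T(A)-E_Q[\one_A(X)T(Y)]\bigr|+\bigl|N_1(A)-Q_X[A]\bigr|.
\]
Sum over $A$ and apply the martingale convergence theorem.

(ii) Truncate the estimated regression function to $[0,1]$, multiply it by $\one_A$, and average it over the
other $n$ target features. \qed

\subsection{Proof of Theorem~\ref{th:label}: sufficiency}
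We use the following observation three times:
\begin{quote}
$(*)$ If $(a_n)$ is uniformly integrable and $P^{a_n}[A]\to Q_X[A]$ for every cell $A$ of every $\cA_k$, then
$a_n\to g$ weakly.
\end{quote}
Indeed, $P^a[A]=\ip{p_A}{a}$ with the bounded function $p_A=P[X\in A\,|\,Y=\cdot\,]$. So every weak limit $a$
of a subsequence satisfies $P^a=Q_X$ on a generating algebra, and hence on $\mathcal H$. Since $P$ is
identifying, $a=g$. Below, $m_0$ is the least index with $g\in C_{m_0}$.

\emph{Known source, all $C_m$ uniformly integrable.} Let
$I_n(m)=\{a\in C_m:\|P^a-\Qh_X\|_{\cA_n}\le\delta_n\}$. Let $\widehat m$ be the least $m$ with
$I_n(m)\ne\emptyset$; if there is none, the output is arbitrary. Choose $\gh_n\in I_n(\widehat m)$ to minimise
$\int e^{-a}d\nu$ up to $1/n$.

For large $n$ we have $g\in I_n(m_0)$, so $\gh_n\in C_{m_0}$. By $(*)$, $\gh_n\to g$ weakly. The sets $C_m$ with
$m<m_0$ are weakly closed and do not contain $g$, so eventually $\widehat m=m_0$. It follows that
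\[
0\le\int e^{-g}\bigl(e^{-(\gh_n-g)}-1+(\gh_n-g)\bigr)\,d\nu\le\frac1n+\ip{e^{-g}}{\gh_n-g}\to0.
\]
Hence $\gh_n\to g$ in measure, and in $L^1(\nu)$ by Scheff\'e's lemma. This use of strict convexity follows
Visintin~\cite{Visintin}.

\emph{Sampled source, all $C_m$ compact.} Put $S_na=E_\nu[\min(a,n^{1/8})\,|\,\cB_n]$. The maps $S_n$ are
$1$-Lipschitz in $L^1(\nu)$ and converge pointwise to the identity. Therefore
$\varepsilon_{n,m}=\sup_{a\in C_m}\|S_na-a\|_1\to0$ for each $m$. By \eqref{eq:delta},
\begin{equation}\label{eq:Sn}
\|\Ph^{S_na}-P^{S_na}\|_{\cA_n}\le2n^{-1/8}\qquad\text{for all }a\ge0.
\end{equation}
Let $\widehat m$ be the least $m$ for which some $a\in C_m$ satisfies
$\|\Ph^{S_na}-\Qh_X\|_{\cA_n}\le4n^{-1/8}+\varepsilon_{n,m}$, and let $\gh_n$ be such an $a$. For large $n$, $g$
passes this test with $m=m_0$. Hence $\gh_n\in C_{m_0}$ and
$\|P^{\gh_n}-Q_X\|_{\cA_n}\le8n^{-1/8}+2\varepsilon_{n,m_0}$. By $(*)$ and compactness, $\gh_n\to g$ in
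$L^1(\nu)$. In particular, $\int_B\gh_n\,d\nu\to Q[Y\in B]$.

\emph{Sampled source, $C$ uniformly integrable.} For a fixed cell $A$,
\[
|P^{S_na}[A]-P^a[A]|\le\ip{\,|E_\nu[p_A\,|\,\cB_n]-p_A|\,}{a}+\int(a-n^{1/8})^+d\nu.
\]
The right-hand side tends to $0$ uniformly in $a\in C$, by martingale convergence and uniform integrability.
Put $d_n(\mu)=\sum_{k\le n}2^{-k}\|\mu\|_{\cA_k}$. With \eqref{eq:Sn} we obtain
$\sup_{a\in C}d_n(\Ph^{S_na}-P^a)\to0$. Let $\gh_n\in C$ minimise $d_n(\Ph^{S_na}-\Qh_X)$ up to $1/n$.
Comparison with $a=g$ gives $d_n(P^{\gh_n}-Q_X)\to0$. By $(*)$, $\int_B\gh_n\,d\nu\to Q[Y\in B]$ for all
$B\in\mathcal G$. \qed

\subsection{Proof of Theorem~\ref{th:label}: necessity}
As $\mathcal H$ is infinite, there are points $x_j^+,x_j^-$, $j\ge1$, which lie in pairwise disjoint measurable
sets. For a sequence $\psi=(\psi_j)$ of measurable functions with $|\psi_j|\le1$, let $P_\psi$ be the source with
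label distribution $\nu$ under which, given $Y=y$, the feature $X$ equals $x_j^\pm$ with probability
$2^{-j-1}(1\pm\psi_j(y)/2)$. Under label shift with density $g$, the target probability of $x_j^\pm$ is
\begin{equation}\label{eq:features}
2^{-j-1}\bigl(1\pm\ip{\psi_j}{g}/2\bigr).
\end{equation}
So $P_\psi$ is identifying if $\psi$ is total. Its density with respect to the product of its marginals lies
between $1/3$ and $3$.

\begin{proof}[Proof of the second statement of (i)]
Suppose that $C_m$ is not uniformly integrable. We construct a set $\Theta\subset C_m$ of densities that give
little mass to a set $B$, and a source under which every ball in $\Theta$ can imitate a density that gives much
mass to $B$.

\emph{Step 1: the densities.} Take $r_k\in C_m$, $B_k$, $c$ and $\beta$ as in \eqref{eq:split}. After passing to a
subsequence, we may assume that $\ip{\chi_i}{r_k}$ converges for every $i$. After discarding finitely many terms,
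we may also assume that, with $B^*=\bigcup_kB_k$,
\[
\int_{B_k}r_k\,d\nu\ge0.9\beta\quad\text{and}\quad\int_{B^*\setminus B_k}r_k\,d\nu\le0.1\beta
\qquad\text{for all }k.
\]
Then also $\int_{B^*}c\,d\nu\le0.1\beta$. Split the sequence $(r_k,B_k)$ into disjoint infinite subsequences: one
denoted by $(r'_s,B'_s)_{s\ge1}$ and, for each $s\ge1$, one denoted by $(r_{s,k},B_{s,k})_{k\ge1}$. Put
\[
B=\bigcup_sB'_s,\qquad\Theta=\Bigl\{a\in C_m:\int_Ba\,d\nu\le0.1\beta\Bigr\}.
\]
The set $\Theta$ is closed and convex and contains all $r_{s,k}$. Let $(a_s)$ be a sequence in $\Theta$ all of whose
tails are dense in $\Theta$.

\emph{Step 2: the source.} Let $V$ be the space of all $\phi\in L^\infty(\nu)$ such that $\lim_k\ip{\phi}{r_{s,k}}$
exists for every $s$. It contains all $\chi_i$. Define $R:V\to\ell^\infty$ by
\[
(R\phi)_s=\ip{\phi}{r'_s}-\bigl(1-\tfrac1s\bigr)\ip{\phi}{a_s}-\tfrac1s\lim_k\ip{\phi}{r_{s,k}}.
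\]
We claim that the kernel of $R$ is total.

Put $e_s=r'_s-(1-\frac1s)a_s-\frac1sc$, so that $\|e_s\|_1\le2$. If $\phi$ vanishes on $\bigcup_kB_{s,k}$, then
$\ip{\phi}{r_{s,k}}\to\ip{\phi}{c}$. For $w\in\ell^\infty$, the function $\phi_w=\sum_tw_t\one_{B'_t}$ therefore lies
in $V$, and $R\phi_w=Gw$ with the matrix $G_{st}=\int_{B'_t}e_s\,d\nu$. By Step~1, $G$ is the sum of a diagonal
matrix with entries in $[0.9\beta,1]$ and a matrix whose absolute row sums are at most $0.2\beta$. By the Neumann
series, $G$ is invertible on $\ell^\infty$ and its transpose is invertible on $\ell^1$.

Let $z\in L^1(\nu)$ be annihilated by the kernel of $R$. Choose $y\in\ell^1$ with
$\sum_sy_sG_{st}=\int_{B'_t}z\,d\nu$ for all $t$. For $\phi\in V$ and $w=G^{-1}R\phi$, the difference $\phi-\phi_w$
lies in the kernel. Hence
\begin{equation}\label{eq:repr}
\ip{\phi}{z}=\ip{\phi_w}{z}=\sum_ty_t\,(R\phi)_t.
\end{equation}
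Now fix $s$ and let $\phi$ be the indicator of $\bigcup_{k\ge l}B_{s,k}$. Then $\phi\in V$ and
$(R\phi)_t=\ip{\phi}{e_t}-\one_{\{t=s\}}\,\beta/s$. Letting $l\to\infty$ in \eqref{eq:repr} gives $y_s\beta/s=0$ by
dominated convergence. So $y=0$, and \eqref{eq:repr} with $\phi=\chi_i$ shows $z=0$. This proves the claim.

Let $\psi$ be a weak$^*$ dense sequence in the unit ball of the kernel of $R$. It is total, so $P=P_\psi$ is
identifying.

\emph{Step 3: the contradiction.} Suppose that a rule is consistent for $\tau(g)=\int_Bg\,d\nu$ under this source.
Apply Lemma~\ref{le:baire} to $\Theta$ with $\varepsilon=\beta/2$. For a suitable large $s$, the ball $U$ contains
$(1-\frac1s)a_s+\frac1sr_{s,k}$ for all $k$. Since $R\psi_j=0$ for all $j$, \eqref{eq:features} shows that the feature
distributions of these densities converge setwise to that of $r'_s\in C$. The lemma gives
$|\tau(r'_s)-\tau(\theta_0)|\le\beta/2$. But $\tau(r'_s)\ge0.9\beta$ and $\tau(\theta_0)\le0.1\beta$.
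\end{proof}

The remaining negative statements follow from the next lemma.

\begin{lemma}\label{le:confusion}
Let $r_k\in C_m$ converge to $c$ weakly but not in norm. Let $q_l\in C$ and $B_l\in\mathcal G$ be such that
$\nu[B_l]\to0$ and $q_l\one_{B_l^c}\to\tilde c$ weakly. Suppose that either
\begin{itemize}
\item[(a)] $\beta=1-\int\tilde c\,d\nu>0$, or
\item[(b)] $\tilde c=c$ and all $B_l$ are empty, in which case we put $\beta=1$.
\end{itemize}
Let $\tau$ be a bounded linear map from $L^1(\nu)$ to a separable normed space. If $\tau(g)$ is learnable on the pairs
in $\mathcal L(C)$ with a source of the form $P_\psi$, then $\tau(q_l-c)\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: oscillating functions.} Note that $c\in C_m$. After passing to a subsequence,
$\|r_k-c\|_1\to\eta>0$ and $\sgn(r_k-c)$ has a weak$^*$ limit $b$. The functions $b_k=\sgn(r_k-c)-b$ satisfy
\begin{equation}\label{eq:bk}
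|b_k|\le2,\qquad b_k\to0\ \text{ weak}^*,\qquad\ip{b_k}{r_k}\to\eta.
\end{equation}

\emph{Step 2: the category argument.} Call a function $\phi$ \emph{admissible} if $|\phi|\le1$ and
$|\ip{\phi}{c-\tilde c}|\le\beta$. Every $\phi$ with $|\phi|\le\beta/2$ is admissible. The set $\Psi$ of sequences of
admissible functions is complete in the metric $\sum_j2^{-j}\|\psi_j-\tilde\psi_j\|_1$. For all $i$ and $p$, the set of
$\psi\in\Psi$ with $\|\psi_j-\beta\chi_i/2\|_1<1/p$ for some $j$ is open and dense. Bounded convergence in $L^1$ implies
weak$^*$ convergence, so every $\psi$ in the intersection of these sets is total.

To $(\psi,a)\in\Theta=\Psi\times C_m$ we assign the source $P_\psi$ and the label density $(c+a)/2$. The distribution of the
observations depends continuously on $(\psi,a)$ in total variation, and a consistent rule is consistent on a residual
subset of $\Theta$. Given $\varepsilon\in(0,1)$, Lemma~\ref{le:baire} provides a ball $U$ with centre
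$(\psi^\circ,a^\circ)$. Choose $\lambda\in(0,\varepsilon)$ and $J\in\mathbb N$ such that $U$ contains every
$(\psi,a)\in\Theta$ with
\[
\|a-a^\circ\|_1\le2\lambda\qquad\text{and}\qquad\|\psi_j-\psi_j^\circ\|_1\le\lambda\ \text{ for }j\le J.
\]
Put $a_k=(1-\lambda)a^\circ+\lambda r_k$ and $g_k=(c+a_k)/2$. Then $g_k$ converges weakly to
$g_\infty=(c+(1-\lambda)a^\circ+\lambda c)/2$. By \eqref{eq:bk}, $\ip{b_k}{g_k}\to\zeta$, where $\zeta=\lambda\eta/2>0$.

\emph{Step 3: a pair which $U$ imitates.} For fixed $l$, let $g'=g_\infty+(q_l-c)/2$. This is a convex combination of
$q_l$, $a^\circ$ and $c$, so $g'\in C$. Choose $\gamma>0$ with $\gamma(1+2/\zeta)\le\beta/2$ and define
\[
\psi'_j=\begin{cases}
(1-\frac\lambda2)\bigl(\psi^\circ_j\one_{B_l^c}+\beta^{-1}\ip{\psi^\circ_j}{c-\tilde c}\,\one_{B_l}\bigr),&j\le J,\\[2pt]
\gamma\,\chi_{j-J},&j>J.
\end{cases}
\]
The sequence $\psi'$ is total, so the rule is consistent for the source $P_{\psi'}$ and the label density $g'$. Put
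\[
t_j=\ip{\psi'_j}{g'-g_\infty}/\zeta,\qquad\psi^{(k)}_j=\psi'_j+t_j\,b_k.
\]

We check that $(\psi^{(k)},a_k)\in U$ for all $k$ if $l$ is large. For $j>J$ we have $|t_j|\le\gamma/\zeta$ and hence
$|\psi_j^{(k)}|\le\beta/2$. For $j\le J$ we have $|\psi_j'|\le1-\lambda/2$, and $\psi'_j\to(1-\lambda/2)\psi^\circ_j$ in
$L^1$ as $l\to\infty$. In both cases (a) and (b),
\[
\ip{\psi'_j}{q_l-c}\to\bigl(1-\tfrac\lambda2\bigr)
\bigl(\ip{\psi^\circ_j}{\tilde c}+\ip{\psi^\circ_j}{c-\tilde c}-\ip{\psi^\circ_j}{c}\bigr)=0,
\]
so $t_j\to0$. Thus for all large $l$, all $k$ and all $j\le J$, the function $\psi_j^{(k)}$ is admissible and within
distance $\lambda$ of $\psi_j^\circ$.

Fix such an $l$ and let $k\to\infty$. Then $\psi_j^{(k)}\to\psi'_j$ weak$^*$ for each $j$, so
$P_{\psi^{(k)}}\to P_{\psi'}$ setwise. Moreover,
\[
\ip{\psi_j^{(k)}}{g_k}\to\ip{\psi'_j}{g_\infty}+t_j\zeta=\ip{\psi'_j}{g'}.
\]
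By \eqref{eq:features}, the target feature distributions converge setwise to the one belonging to $P_{\psi'}$ and $g'$.
Lemma~\ref{le:baire} now gives $\|\tau(g'-(c+a^\circ)/2)\|\le\varepsilon$. Since
\[
g'-(c+a^\circ)/2=(q_l-c)/2+\lambda(c-a^\circ)/2,
\]
we conclude that $\|\tau(q_l-c)\|\le2\varepsilon(1+\|\tau\|)$ for all large $l$.
\end{proof}

\begin{proof}[Proof of necessity in (ii) and (iii)]
If some $C_m$ is not uniformly integrable, then by (i) some $Q[Y\in B]$ is not learnable on $\mathcal L(C)$, and hence
neither is $g$. So suppose that some $C_m$ is uniformly integrable but not compact. It contains a sequence $(r_k)$ which
converges weakly, but not in norm, to some $c$.

Apply Lemma~\ref{le:confusion}(b) with $q_l=r_l$ and with the identity as $\tau$. It shows that $g$ is not learnable. This
proves (ii).

If in addition $C$ is not uniformly integrable, then \eqref{eq:split} provides $q_l\in C$ and disjoint sets $B_l$ as in
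Lemma~\ref{le:confusion}(a). Let $B=\bigcup_{l\ge l_0}B_l$, with $l_0$ so large that $\int_Bc\,d\nu\le\beta/2$. Then
$\liminf_l\int_B(q_l-c)\,d\nu\ge\beta/2$. By the lemma, $Q[Y\in B]$ is not learnable. This proves (iii).
\end{proof}

\subsection{Proof of Corollary~\ref{co:stone}}
Let $C_m$ be the set of densities with values in $[1/2,m+1]$. Apply Lemma~\ref{le:confusion}(a) with
\[
r_k=1+\frac{R_k}2,\qquad c=1,\qquad B_l=[0,1/l],\qquad q_l=\frac{1+l\,\one_{B_l}}2,\qquad\tilde c=\frac12
\]
and $\tau(a)=\int_0^1y\,a(y)\,dy$. Since $\tau(q_l-c)\to-1/4$, the mean $E_Q[Y]$ is not learnable. By
Proposition~\ref{pr:tasks}(ii), neither is the regression function. Finally, the excess mean squared error of a predictor is
its squared $L^2(Q_X)$-distance from the regression function. \qed

\subsection{Proof of Theorem~\ref{th:FJSpos}}
Let $D(u,v)=E_P[f\,(u(X)+v(Y))-e^{u(X)+v(Y)}]+1$. By \eqref{eq:delta}, all $(u,v)$ allowed in \eqref{eq:Dn} satisfy
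\begin{equation}\label{eq:unifD}
|D_n(u,v)-D(u,v)|\le(2L_n+e^{2L_n})\,\delta_n\to0.
\end{equation}

\emph{Approximation.} Let $u^M$ and $v^M$ be $\log\hbar$ and $\log\gbar$, truncated to $[-M,M]$. Truncation is odd,
non-decreasing and $1$-Lipschitz. Hence $u^M(X)+v^M(Y)$ lies between $0$ and $\log f$, and it converges to $\log f$ as
$M\to\infty$, also where $f=0$. By dominated convergence, $e^{u^M(X)+v^M(Y)}\to f$ in $L^1(P)$, and under (a) also
$D(u^M,v^M)\to\KL(Q\,\|\,P)$.

For fixed $M$, the cell averages of $u^M$ and $v^M$ converge boundedly and almost surely to these functions. Letting $M$ grow
slowly with $n$, we obtain functions $u_n^\circ,v_n^\circ$ which are constant on cells and satisfy
$|u_n^\circ|,|v_n^\circ|<L_n$ and
\[
f_n^\circ=e^{u_n^\circ(X)+v_n^\circ(Y)}\to f\quad\text{in }L^1(P).
\]
Under (a), they also satisfy $D(u_n^\circ,v_n^\circ)\to\KL(Q\,\|\,P)$.

\emph{Case (a).} By \eqref{eq:unifD} and maximality, $D(u_n,v_n)\ge D(u_n^\circ,v_n^\circ)-o(1)$. Therefore
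\[
E_P\bigl[(\sqrt{f}-\sqrt{f_n})^2\bigr]\le E_P\Bigl[f\log\frac f{f_n}-f+f_n\Bigr]=\KL(Q\,\|\,P)-D(u_n,v_n)\to0.
\]
This implies $f_n\to f$ in $L^1(P)$.

\emph{Case (b), Step 1: the fitted marginals.} Put $\Delta=u_n-u_n^\circ$ and $\Gamma=v_n-v_n^\circ$. Let $\pi$ and $\pi^\circ$
be the measures with densities $f_n$ and $f_n^\circ$ with respect to $\Ph$. We have
\[
\eta_n:=\|\pi_X^\circ-\Qh_X\|_{\cA_n}+\|\pi_Y^\circ-\Qh_Y\|_{\cB_n}
\le2E_P[|f_n^\circ-f|]+2(e^{2L_n}+1)\delta_n\to0.
\]
The derivative of $D_n$ at $(u_n,v_n)$ with respect to the value of $u$ on a cell $A$ is $\Qh_X[A]-\pi_X[A]$. It can be
positive only if $u_n=L_n$ on $A$, and negative only if $u_n=-L_n$ on $A$. So whenever it is non-zero, it has the sign of
$\Delta$. The same holds for $v$ and $\Gamma$. Consequently,
\begin{align*}
\|\pi_X-\Qh_X\|_{\cA_n}+\|\pi_Y-\Qh_Y\|_{\cB_n}
&=\int\sgn\Delta\;d(\Qh_X-\pi_X)+\int\sgn\Gamma\;d(\Qh_Y-\pi_Y)\\
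&\le\eta_n-E_{\Ph}\bigl[(f_n-f_n^\circ)(\sgn\Delta(X)+\sgn\Gamma(Y))\bigr]\ \le\ \eta_n,
\end{align*}
because $f_n-f_n^\circ$ has the sign of $\Delta(X)+\Gamma(Y)$. Thus the marginals of $\pi$ and $\pi^\circ$ differ by at most
$2\eta_n$ in total. Put $\eta_n'=2\eta_n+e^{2L_n}\delta_n$. By \eqref{eq:delta}, $|E_P[f_n-f_n^\circ]|\le\eta'_n$, and for every
non-decreasing $H:\mathbb R\to[0,1]$,
\begin{equation}\label{eq:monotone}
E_P\bigl[(f_n-f_n^\circ)\bigl(H(\Delta(X))-H(-\Gamma(Y))\bigr)\bigr]\le\eta_n'.
\end{equation}
The integrand in \eqref{eq:monotone} is non-negative.

\emph{Case (b), Step 2: the choice of $H$.} Take $H(t)=P_X[\Delta<t]$ and $\gamma_n=\sqrt{\eta_n'}$, and let
\[
F_n=\bigl\{(x,y):\ \Delta(x)<-\Gamma(y),\ \ H(-\Gamma(y))-H(\Delta(x))\le\gamma_n\bigr\}.
\]
Fix $y$. If the section of $F_n$ at $y$ is non-empty, let $t$ be the least of the finitely many values of $\Delta$ on it. The
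section is contained in $\{t\le\Delta<-\Gamma(y)\}$, and this set has $P_X$-measure $H(-\Gamma(y))-H(t)\le\gamma_n$. Hence
$P_X\otimes P_Y[F_n]\le\gamma_n\to0$. By (b), $Q[F_n]\to0$.

On $\{f_n<f_n^\circ\}\setminus F_n$, the integrand in \eqref{eq:monotone} is at least $\gamma_n(f_n^\circ-f_n)$. Therefore
\[
E_P[(f_n^\circ-f_n)^+]\le Q[F_n]+E_P[|f_n^\circ-f|]+\gamma_n\to0.
\]
Together with $E_P[f_n-f_n^\circ]\to0$, this gives $E_P[|f_n-f_n^\circ|]\to0$. \qed

\subsection{Proof of Theorem~\ref{th:threshold}}
Under (i), every pair in $\mathcal P_\Phi$ has $\KL(Q\,\|\,P)<\infty$, so (ii) follows from Theorem~\ref{th:FJSpos}. By
Proposition~\ref{pr:tasks}, (ii) implies (iii) and (iii) implies (iv). It remains to show that (iv) fails if (i) fails.

\emph{Step 1: a family of shifts.} By the Borel isomorphism theorem we may assume that $\Omega_X$ and $\Omega_Y$ are both the
group $\mathbb Z_2$ of dyadic integers. Its elements are the binary sequences, added with carry. Let $\mu$ be its Haar
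probability measure, under which the digits are independent and fair. Put $\sigma(w)=1/(1+e^{-w})$.

For measurable $W:\mathbb Z_2\to\mathbb R$, let $P_W$ be the following distribution: $X$ has law $\mu$, and $Y=X+1$ with
conditional probability $\sigma(W(X))$, while $Y=X$ otherwise. Write $Q_\alpha$ for $P_W$ with $W$ equal to the constant
$\alpha$. Both marginals of $Q_\alpha$ equal $\mu$, whatever $\alpha$ is, and
\[
Q_\alpha[X\text{ even},\,Y\text{ odd}]=\sigma(\alpha)/2.
\]
We show that this probability is not learnable. Suppose that
\begin{equation}\label{eq:cob}
W(x)=\alpha+v(x+1)-v(x)
\end{equation}
for a measurable real function $v$. Then $f=dQ_\alpha/dP_W$ satisfies
$f(x,x+1)=f(x,x)\,e^{\alpha-W(x)}=f(x,x)\,e^{v(x)-v(x+1)}$. So $P_W$ and $Q_\alpha$ are related through FJS, with
$\hbar(x)=f(x,x)\,e^{v(x)}$ and $\gbar=e^{-v}$.

\emph{Step 2: rare large log-odds.} As (i) fails, there are $t_j\to\infty$ with $\sum_j\Phi(t_j)/(t_j\log t_j)<\infty$. We may
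assume that the numbers $V_j=\log(t_j-1)$ satisfy $V_1\ge32$ and $V_{j+1}\ge2V_j$. Let $N_j$ be the power of two in
$(V_j/4,V_j/2]$. Then $8<N_1<N_2<\dots$ and $\log t_j\le5N_j$. Put
\[
E_j=\{x:\ x\equiv N_j/2\ \ (\mathrm{mod}\ N_j)\},\qquad\mu[E_j]=1/N_j.
\]
The sets $E_j+i$ with $j\ge1$ and $i\in\{0,1,2,3\}$ are pairwise disjoint.

Suppose that $|W|\le\log3$ except on sets $\{|W|=V_j\}$ of measure at most $2/N_j$. Then, for every $\alpha$, the density
$f=dQ_\alpha/dP_W$ is at most $4$, except on events of $P_W$-probability at most $2/(N_jt_j)$ on which $f\le t_j$. By convexity
of $\Phi$,
\begin{equation}\label{eq:cost}
E_{P_W}[\Phi(f)]\le\max_{[0,4]}\Phi+\sum_j\frac{2\,(\Phi(0)+\Phi(t_j))}{N_j\,t_j}<\infty.
\end{equation}

Let $\Theta$ be the set of measurable $S\subset\mathbb Z_2$ modulo null sets, with the complete metric $\mu[S\triangle S']$. For
$S\in\Theta$ and $x\in E_j$, put $v_j(x+1)=V_j$ and $v_j(x+2)=V_j\one_S(x)$. Let $v_j=0$ at all other points. Define $W_S$ by
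\eqref{eq:cob} with $\alpha=0$ and $v=\sum_jv_j$. Explicitly, for $x\in E_j$,
\[
\bigl(W_S(x),\,W_S(x+1),\,W_S(x+2)\bigr)=\begin{cases}(V_j,\,0,\,-V_j),&x\in S,\\(V_j,\,-V_j,\,0),&x\notin S,\end{cases}
\]
and $W_S=0$ at all remaining points. By Step~1 and \eqref{eq:cost}, $(P_{W_S},Q_0)\in\mathcal P_\Phi$ for every $S$. The map
$S\mapsto P_{W_S}$ is Lipschitz in total variation.

\emph{Step 3: hiding the negative log-odds.} Suppose that a rule is consistent for $Q[X\text{ even},\,Y\text{ odd}]$ on the pairs in
$\mathcal P_\Phi$ with $Q_X=Q_Y=\mu$. Apply Lemma~\ref{le:baire} with $\tau=1/4$ and $\varepsilon=1/10$. Let $S_0$ be the centre of
the ball $U$, and fix $j$ such that $1/N_j$ is less than its radius. Let $S_k$ agree with $S_0$ outside $E_j$, and let $S_k\cap E_j$
consist of the points whose $k$-th digit is $1$. Then $S_k\in U$, and $\one_{S_k}\to1/2$ weak$^*$ on $E_j$.

It follows that $P_{W_{S_k}}\to P_{W'}$ setwise. Here $W'$ agrees with $W_{S_0}$ outside $E_j+\{1,2\}$, and on this set it equals
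the constant $-w$ defined by
\[
\sigma(-w)=\tfrac12\bigl(\sigma(0)+\sigma(-V_j)\bigr).
\]
Note that $0<w<\log3$. We can write
\[
W'(x)=\sum_{i\ne j}\bigl(v_i(x+1)-v_i(x)\bigr)+W''(x),\qquad W''=V_j\one_{E_j}-w\,\one_{E_j+\{1,2\}},
\]
where the $v_i$ belong to $S_0$. The function $W''$ depends only on $x$ modulo $N_j$, and its mean is
\[
\alpha=\frac{V_j-2w}{N_j}\ \ge\ 2-\frac{2\log3}{8}\ >\ 1.
\]
A function with mean zero on a finite cyclic group is the increment of its partial sums. So $W'$ has the form \eqref{eq:cob} with
this $\alpha$. By Step~1 and \eqref{eq:cost}, $(P_{W'},Q_\alpha)\in\mathcal P_\Phi$. Lemma~\ref{le:baire} yields
$\sigma(\alpha)/2\le1/4+1/10$. This contradicts $\sigma(1)/2>0.36$. \qed

\subsection{Proof of Theorem~\ref{th:GLS}}
\emph{Step 1: the operator.} Let $\varphi=dP/d(P_X\otimes\nu)$, so that $Ka=\int\varphi(\cdot,y)\,a(y)\,\nu(dy)$. Let $K^{(k)}$ be the
finite rank operator whose kernel $\varphi_k$ is the average of $\varphi$ over the cells of $\cA_k\times\cB_k$. Both operators are
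contractions from $L^1(\nu)$ to $L^1(P_X)$, and $\varphi_k\to\varphi$ in $L^1(P_X\otimes\nu)$. For $a\ge0$ and $t>0$,
\[
\|Ka-K^{(k)}a\|_1\le t\,\|\varphi-\varphi_k\|_1+2\int(a-t)^+d\nu.
\]
Hence $K$ maps uniformly integrable sets to relatively compact sets. In particular, it maps weakly convergent sequences of
non-negative functions to norm convergent sequences.

\emph{Step 2: the criterion.} By \eqref{eq:delta}, for large $n$ every $a\in\Ch_n$ satisfies $\int a\,d\nu\le1+4n^{-1/8}$ and
$\int\Lambda(a)\,d\nu\le\kappa+2$. So these sets $\Ch_n$ lie in one uniformly integrable set. By Jensen's inequality and
\eqref{eq:delta}, $\Ch_n$ eventually contains $a_n=E_\nu[\min(g,n^{1/8})\,|\,\cB_n]$, and $a_n\to g$ in $L^1(\nu)$.

Put $K_na=\Ph^a[A]/P_X[A]$ on $A\in\cA_n$. For $a\in\Ch_n$, this function is within $2n^{-1/8}$ of $E_{P_X}[Ka\,|\,\cA_n]$ in
$L^1(P_X)$. The conditional expectations converge to the identity uniformly on compact sets. By Step~1,
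\begin{equation}\label{eq:Kn}
\sup_{a\in\Ch_n}\|K_na-Ka\|_1\to0.
\end{equation}
Let $s(p,q)=(q-p)/(q+p)$. Then $\Xi_n(a_n,a)$ differs from $\int s(K_na_n,K_na)\,dQ_X$ by at most $\delta_n$. We have $|s|\le1$ and
\[
|s(p',q')-s(p,q)|\le2\,\frac{|p'-p|+|q'-q|}{p}\qquad\text{for }p>0\text{ and }q,p',q'\ge0.
\]
Moreover, $Kg>0$ because $h=\hbar\,Kg>0$. Since $Q_X\ll P_X$, \eqref{eq:Kn} implies
\[
\Xi_n(a_n,a)=\int s(Kg,Ka)\,dQ_X+o(1)\qquad\text{uniformly in }a\in\Ch_n.
\]

\emph{Step 3: weak convergence.} Put $\rho_a=Ka/Kg$. By Assumption~\ref{as:GLS},
\[
\int\rho_a\,dQ_X=E_P[\hbar(X)\,a(Y)]\le\int a\,d\nu.
\]
The identity $\frac{\rho-1}{\rho+1}=\frac{\rho-1}2-\frac{(\rho-1)^2}{2(\rho+1)}$ therefore gives
\begin{equation}\label{eq:XiBound}
\Xi_n(a_n,a)\le-\frac12\int\frac{(\rho_a-1)^2}{\rho_a+1}\,dQ_X+o(1)\qquad\text{uniformly in }a\in\Ch_n.
\end{equation}
By antisymmetry of $\Xi_n$, the definition of $\gh_n$ and \eqref{eq:XiBound},
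\[
-\Xi_n(a_n,\gh_n)=\Xi_n(\gh_n,a_n)\le\sup_{a\in\Ch_n}\Xi_n(a_n,a)+\frac1n\le o(1).
\]
Now \eqref{eq:XiBound} with $a=\gh_n$ shows that $K\gh_n\to Kg$ in $Q_X$-measure. As $h>0$, the convergence holds in $P_X$-measure
too. By Step~1, every weak limit $a$ of a subsequence of $(\gh_n)$ satisfies $Ka=Kg$, so $a=g$. Hence $\gh_n\to g$ weakly.

\emph{Step 4: prediction.} The functions $\gh_n$ are constant on the cells of $\cB_n$ and bounded by $n^{1/8}$. By the almost sure
bound on \eqref{eq:sampling}, $K_n(T\gh_n)$ is therefore eventually within $2n^{-1/8}$ of $E_{P_X}[K(T\gh_n)\,|\,\cA_n]$ in
$L^1(P_X)$. By Steps~1 and~3, $K(T\gh_n)\to K(Tg)$ in $L^1(P_X)$. Thus $K_n(T\gh_n)\to K(Tg)$, and likewise $K_n\gh_n\to Kg$. So the
$[0,1]$-valued functions $m_n$ converge in measure, and hence in $L^1(Q_X)$, to $K(Tg)/Kg$. Since $f=\hbar(X)\,g(Y)$, Bayes' formula
identifies this limit as $E_Q[T(Y)\,|\,X=\cdot\,]$. \qed

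\begin{thebibliography}{99}

\bibitem{AK} F.~Albiac and N.~J.~Kalton, \emph{Topics in Banach Space Theory}, Springer, 2006.

\bibitem{Aziz} K.~Azizzadenesheli, Importance weight estimation and generalization in domain adaptation under label shift,
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, \textbf{44} (2022).

\bibitem{Bak} A.~B.~Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion,
\emph{USSR Comput. Math. Math. Phys.}, \textbf{24} (1984).

\bibitem{BBS} Y.~Baraud, L.~Birg\'e and M.~Sart, A new method for estimation and model selection: $\rho$-estimation,
\emph{Invent. Math.}, \textbf{207} (2017).

\bibitem{BLLP} S.~Ben-David, T.~Lu, T.~Luu and D.~P\'al, Impossibility theorems for domain adaptation, \emph{Proc. AISTATS}, 2010.

\bibitem{BU} S.~Ben-David and R.~Urner, On the hardness of domain adaptation and the utility of unlabeled target samples,
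\emph{Proc. ALT}, 2012.

\bibitem{BRW} P.~J.~Bickel, Y.~Ritov and J.~A.~Wellner, Efficient estimation of linear functionals of a probability measure $P$ with
known marginal distributions, \emph{Ann. Statist.}, \textbf{19} (1991).

\bibitem{BL} J.~M.~Borwein and A.~S.~Lewis, Decomposition of multivariate functions, \emph{Canad. J. Math.}, \textbf{44} (1992).

\bibitem{Chen} L.~Chen, M.~Zaharia and J.~Zou, Estimating and explaining model performance when both covariates and labels shift,
arXiv:2209.08436.

\bibitem{Csiszar} I.~Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems,
\emph{Ann. Probab.}, \textbf{3} (1975).

\bibitem{DP} A.~Dembo and Y.~Peres, A topological criterion for hypothesis testing, \emph{Ann. Statist.}, \textbf{22} (1994).

\bibitem{IntCost} \emph{Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm},
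preprint, arXiv:2612.50181.

\bibitem{Garg} S.~Garg, Y.~Wu, S.~Balakrishnan and Z.~C.~Lipton, A unified view of label shift estimation, arXiv:2003.07554.

\bibitem{GNB} P.~Ghosal, M.~Nutz and E.~Bernton, Stability of entropic optimal transport and Schr\"odinger bridges,
\emph{J. Funct. Anal.}, \textbf{283} (2022).

\bibitem{He} H.~He, Y.~Yang and H.~Wang, Domain adaptation with factorizable joint shift, arXiv:2203.02902.

\bibitem{Hirano} K.~Hirano, G.~W.~Imbens, G.~Ridder and D.~B.~Rubin, Combining panel data sets with attrition and refreshment samples,
\emph{Econometrica}, \textbf{69} (2001).

\bibitem{LS} L.~Le~Cam and L.~Schwartz, A necessary and sufficient condition for the existence of consistent estimates,
\emph{Ann. Math. Statist.}, \textbf{31} (1960).

\bibitem{Lee} S.~Lee, Y.~Ma and J.~Zhao, Doubly flexible estimation under label shift, arXiv:2307.04250.

\bibitem{Lipton} Z.~C.~Lipton, Y.-X.~Wang and A.~Smola, Detecting and correcting for label shift with black box predictors,
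\emph{Proc. ICML}, 2018.

\bibitem{McD} C.~McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem{NP} W.~K.~Newey and J.~L.~Powell, Instrumental variable estimation of nonparametric models,
\emph{Econometrica}, \textbf{71} (2003).

\bibitem{NWJ} X.~Nguyen, M.~J.~Wainwright and M.~I.~Jordan, Estimating divergence functionals and the likelihood ratio by convex risk
minimization, \emph{IEEE Trans. Inform. Theory}, \textbf{56} (2010).

\bibitem{NW} M.~Nutz and J.~Wiesel, Stability of Schr\"odinger potentials and convergence of Sinkhorn's algorithm, arXiv:2201.10059.

\bibitem{Stone} C.~J.~Stone, Consistent nonparametric regression, \emph{Ann. Statist.}, \textbf{5} (1977).

\bibitem{Tachet} R.~Tachet des Combes, H.~Zhao, Y.-X.~Wang and G.~J.~Gordon, Domain adaptation with conditional distribution matching
and generalized label shift, \emph{Proc. NeurIPS}, 2020.

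\bibitem{Tasche2022} D.~Tasche, Factorizable joint shift in multinomial classification, arXiv:2207.14514.

\bibitem{Tasche2026} D.~Tasche, Factorizable joint shift revisited, \emph{Found. Data Sci.} (2026), doi:10.3934/fods.2026019,
arXiv:2601.15036.

\bibitem{VPP} V.~A.~Vinokurov, Yu.~I.~Petunin and A.~N.~Plichko, Conditions for the measurability and regularizability of mappings
inverse to continuous linear mappings, \emph{Dokl. Akad. Nauk SSSR}, \textbf{220} (1975).

\bibitem{Visintin} A.~Visintin, Strong convergence results related to strict convexity,
\emph{Comm. Partial Differential Equations}, \textbf{9} (1984).

\bibitem{Zhang} K.~Zhang, B.~Sch\"olkopf, K.~Muandet and Z.~Wang, Domain adaptation under target and conditional shift,
\emph{Proc. ICML}, 2013.

\end{thebibliography}

\end{document}
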